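\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bs{\mathbf{s}}\def\be{\mathbf{e}}
\def\bu{\mathbf{u}}\def\bw{\mathbf{w}}\def\bh{\mathbf{h}}\def\bff{\mathbf{f}}
\def\bB{\mathbf{B}}\def\bC{\mathbf{C}}\def\bF{\mathbf{F}}\def\bG{\mathbf{G}}
\def\bH{\mathbf{H}}\def\bI{\mathbf{I}}\def\bL{\mathbf{L}}\def\bM{\mathbf{M}}
\def\bP{\mathbf{P}}\def\bW{\mathbf{W}}\def\bZ{\mathbf{Z}}
\def\bone{\mathbf{1}}\def\bzero{\mathbf{0}}\def\R{\mathbb{R}}
\def\bxi{\boldsymbol{\xi}}\def\bet{\boldsymbol{\eta}}\def\bth{\boldsymbol{\theta}}
\def\bze{\boldsymbol{\zeta}}\def\bg{\boldsymbol{\gamma}}
\def\hg{\hat{\boldsymbol{\gamma}}}\def\tg{\tilde{\boldsymbol{\gamma}}}
\def\cP{\mathcal{P}}\def\cH{\mathcal{H}}\def\cU{\mathcal{U}}
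\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Exact Pinning of Mismatched Networks over Directed Graphs: Distributed Adaptive Compensation without a Coupling Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a network of fully actuated, locally Lipschitz systems with unknown constant parameter mismatches, and a bounded reference trajectory that only some of them can observe. We construct a distributed compensator that synchronizes the network to the reference asymptotically, from every initial state and with bounded gains, on every fixed directed communication graph rooted at the reference. Each system uses its own regressor and one noise-free sum of relative states. The nominal dynamics and the physical coupling are unknown, and the coupling need only vanish on the reference. The estimates converge under persistent excitation, and they do so exponentially if the limiting gains also exceed an explicit threshold. Next, we remove the parametric model for sufficiently smooth autonomous networks, using a controller with infinite-dimensional state, and we show that no finite-dimensional, time-invariant, locally Lipschitz controller with bounded state can do the same. Finally, we give a two-node counterexample to the distributed compensation theorem of Manaffam, Seyedi, Vosoughi and Javidi, which our main result replaces.
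\end{abstract}

\textbf{\textit{Index terms}:} Synchronization, pinning control, parameter mismatch, distributed adaptive control, directed graphs, filtered regressor.

\section{Introduction}

Identical systems can be synchronized by diffusive coupling \cite{Pecora}, and feedback at a few of them can pin the whole network to a reference trajectory \cite{Chen}. When the systems differ, linear coupling generally leaves a residual error \cite{DeLellis}. Removing it requires each system to compensate for its own mismatch. The difficulty is that an unpinned system does not know its error from the reference. It sees only its disagreement with its neighbors, which are mismatched as well.

Manaffam, Seyedi, Vosoughi and Javidi \cite{MSVJ} posed this problem for a network with two layers: a plant graph that couples the systems physically, and a communication graph that drives the estimators. Their distributed compensation theorem \cite[Theorem 3]{MSVJ} asserts that a gradient estimator achieves asymptotic synchronization under three conditions. Both graphs must be connected and undirected, the nominal dynamics must satisfy the QUAD inequality, and the pinned plant graph must satisfy a spectral condition. An attractive feature of their controller is that it evaluates neither the nominal dynamics nor the physical coupling.

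Related problems have been studied extensively. Multilayer proportional-integral control handles linear agents with constant disturbances \cite{Burbano}, and gradient estimators give asymptotic consensus of physically uncoupled agents on undirected graphs \cite{YuXia}. On directed graphs, adaptive gains remove the need for spectral information when the agents are linear and known \cite{Li}. For uncertain agents, the adaptive laws with leakage in \cite{Das,ZhangLewis} leave a residual error. Imran, Chen, Zhu and Fu \cite{Imran} explain why the Lyapunov gradient cannot be implemented locally in this case. They obtain zero error by another method, in which each agent evaluates its nominal closed-loop dynamics and the transposed regressor must be a Jacobian. Local reference models give leaderless consensus of uncertain agents that are not physically coupled \cite{Mei,GWang}. An uncertain leader can be followed when its structure is known, by estimating the parameters of the neighbors \cite{WWang14} or by exchanging observer states \cite{SWang20,SWang22}.

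Without such knowledge, exact convergence is usually obtained by dominating the uncertainty. This is done with discontinuous coupling \cite{Coraggio}, with smooth terms that approach a sign function as time grows \cite{WWang17}, or with error funnels \cite{Bechlioulis,LeeTrennShim}, which give zero error when they shrink to zero. In these designs the slope of the feedback at zero error is infinite or grows without bound.

In this paper, first, we construct a compensator that uses the same local signals as the estimator of \cite{MSVJ}. For locally Lipschitz dynamics and a bounded reference, it achieves exact synchronization with bounded gains on every fixed rooted directed graph (Theorem~\ref{th:main}). The QUAD inequality, the spectral condition, the symmetry of both graphs and the connectivity of the plant graph are all removed. No controller states are exchanged, and no global quantity is needed for tuning. To our knowledge, this is the first locally Lipschitz design with bounded gains that gives zero error on general directed graphs when the parameters, the physical coupling and the dynamics of the reference are all unknown. Then, we remove the regressor as well, for sufficiently smooth autonomous networks (Theorem~\ref{th:kernel}). That controller has an infinite-dimensional state, and Theorem~\ref{th:dim} shows that this is unavoidable among time-invariant, locally Lipschitz controllers with bounded state. Finally, we show that a new estimator is needed: \cite[Theorem 3]{MSVJ} is false as stated, and on directed graphs the gradient estimator can fail at every feedback gain (Theorem~\ref{th:fail}).

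Several of our tools are borrowed. The regressor filter and the associated change of variables come from adaptive observer design \cite{Marino,QZhang}. The barrier and the first-crossing argument come from funnel control \cite{Ilchmann,LeeTrennShim}. Separating the nodes with bounded and unbounded gains is a known device in adaptive synchronization; see, e.g., \cite{Stoorvogel}. Adaptation in a reproducing kernel Hilbert space follows Boffi, Tu and Slotine \cite{Boffi}, who treat a single system with known nominal dynamics and a measured tracking error. The new steps are the dissipation inequality \eqref{eq:diss}, which pairs the measured disagreement of each node with its \emph{unmeasured} tracking error, and a nondecreasing barrier gain that is compatible with this inequality.

\section{Preliminaries}

\subsection{Notations and Background}
We write $\|\cdot\|$ for Euclidean, Hilbert space and operator norms. The superscript $T$ denotes the transpose or the adjoint, and $\mathbf{A}^{(s)}=(\mathbf{A}+\mathbf{A}^T)/2$. A vector without its node index is the stack of the node vectors. A map of time and state is called \emph{regular} if it is continuous and, on every bounded set of states, it is bounded and Lipschitz in the state, uniformly in $t\ge0$. In particular, every time-invariant locally Lipschitz map on a Euclidean space is regular.

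Let $\bC=[c_{ij}]$ be the Laplacian of a directed graph on $1,\dots,N$. Thus its rows sum to zero and $c_{ij}\le0$ for $i\neq j$, with $c_{ij}<0$ when there is an edge from $j$ to $i$. Let $\bZ'=\diag(z_1',\dots,z_N')$ with $z_i'\ge0$, and put
\[
\bM=[m_{ij}]=\bC+\bZ'.
\]
Node $i$ is \emph{pinned} if $z_i'>0$. The graph is \emph{rooted} if every node is pinned or can be reached by a directed path from a pinned node.

\begin{lemma}[{\cite[Ch.~6]{Berman}, \cite{Li}}]\label{lem:M}
If the graph is rooted, then $\bM$ is a nonsingular M-matrix. In particular, the vector $\boldsymbol{\alpha}=\bM^{-1}\bone$ has positive entries $\alpha_i$, and there exist $\mu>0$ and $\bP=\diag(p_1,\dots,p_N)$, with $0<p_i\le1$, such that $(\bP\bM)^{(s)}\succeq\mu\bI$.
\end{lemma}

\begin{lemma}\label{lem:barb}
(a) A Lipschitz function in $L^2(\R_+)$ tends to zero. (b) If $\be$ is $C^1$, $\by$ is Lipschitz, $\be\to\bzero$ and $\dot\be-\by\to\bzero$, then $\by\to\bzero$.
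\end{lemma}
\begin{IEEEproof}
Part (a) is Barbalat's lemma \cite[Lemma 8.2]{Khalil}. In (b), $\int_t^{t+\sigma}\by\to\bzero$ for each $\sigma>0$. Hence $\limsup\|\by\|$ is at most $\sigma$ times the Lipschitz constant of $\by$, and $\sigma$ is arbitrary.
\end{IEEEproof}

\begin{lemma}[{\cite[Theorem 6.13, Corollary 10.13]{Wendland}}]\label{lem:kernel}
The Mat\'ern kernel
\[
\kappa(\by,\by')=(1+\|\by-\by'\|)\,e^{-\|\by-\by'\|}
\]
is positive definite on $\R^n$. Its reproducing kernel Hilbert space $\cH$ is the Sobolev space $H^{(n+3)/2}(\R^n)$, with an equivalent norm.
\end{lemma}

\subsection{Systems Model}
The network and the reference are
\begin{align}
\dot\bx_i&=\bff(t,\bx_i)+\bG_i(t,\bx_i)\bg_i+\bh_i(t,\bx)+\bu_i,\label{eq:net}\\
\dot\bs&=\bff(t,\bs),\label{eq:ref}
\end{align}
where $\bx_i,\bu_i,\bs\in\R^n$. The unknown mismatch $\bg_i$ belongs to a real Hilbert space $\cP$, usually $\R^m$. The regressor $\bG_i(t,\bx_i)$ is a bounded linear map from $\cP$ to $\R^n$, and $\bh_i$ is the physical coupling. System $i$ has access to the value $\bG_i(t,\bx_i)$ and to the single vector
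\begin{equation}\label{eq:xi}
\bxi_i=\sum_{j=1}^Nc_{ij}\bx_j+z_i'(\bx_i-\bs).
\end{equation}
It does not know $\bff$, $\bh_i$, $N$ or any global property of $\bM$.

\begin{assumption}\label{as:graph}
The communication graph is fixed and rooted.
\end{assumption}
\begin{assumption}\label{as:f}
The maps $\bff$ and $\bh_i$ are regular, the reference $\bs$ is bounded on $\R_+$, and $\bh_i(t,\bone\otimes\bs(t))=\bzero$ for all $t$.
\end{assumption}
\begin{assumption}\label{as:G}
Each $\bg_i$ is constant. Each $\bG_i$ is regular in the operator norm and, uniformly on every bounded set of states, Lipschitz in $t$.
\end{assumption}

The model of \cite{MSVJ} is the time-invariant case with $\bG_i=\bG$ and $\bh_i=-\sum_jl_{ij}\bH\bx_j$, where $\bL=[l_{ij}]$ is the Laplacian of the plant graph. Assumption~\ref{as:f} also admits directed, repulsive, nonlinear or absent coupling. Boundedness of $\bs$ and the Lipschitz conditions are not listed among the hypotheses of \cite[Theorem 3]{MSVJ}, but they hold in the example studied there.

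\subsection{Problem Statements}
\begin{problem}\label{pr:1}
Under Assumptions \ref{as:graph}--\ref{as:G}, find a locally Lipschitz controller, driven only by $\bG_i(t,\bx_i)$ and $\bxi_i$, that makes $\bx_i-\bs\to\bzero$ from every initial state and keeps all signals and gains bounded.
\end{problem}
\begin{problem}\label{pr:2}
Achieve the same goal from $\bx_i$ and $\bxi_i$ when no parametric model of the mismatch is available.
\end{problem}

\section{Analytical Results}
We solve the two problems in turn, and then examine the estimator of \cite{MSVJ}.

\subsection{Compensation of Parametric Mismatch}
\subsubsection{Error development}
Write $\bG_i$ for $\bG_i(t,\bx_i(t))$. System $i$ runs the compensator
\begin{subequations}\label{eq:ctrl}
\begin{align}
\bu_i&=-\rho_i\bxi_i-\bG_i\hg_i-k_i\bW_i\bW_i^T\bxi_i,\label{eq:u}\\
\dot\bW_i&=-\bW_i+\bG_i,\label{eq:W}\\
\dot{\hg}_i&=k_i\bW_i^T\bxi_i,\label{eq:est}
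\end{align}
\end{subequations}
with the gain law
\begin{equation}\label{eq:gain}
\dot\rho_i=\|\bxi_i\|^2\Big(1+\frac1{\rho_i-\beta_i}\Big),\quad
\beta_i=\frac{\|\bxi_i\|^2}{r_i^2-\|\bxi_i\|^2}.
\end{equation}
The constant $k_i>0$ and the initial values $\bW_i(0)$ and $\hg_i(0)$ are arbitrary. The constant $r_i$ and the initial gain must satisfy
\begin{equation}\label{eq:init}
r_i>\|\bxi_i(0)\|,\qquad\rho_i(0)>\beta_i(0).
\end{equation}
Each system can arrange this from its first measurement, for instance with $r_i^2=1+2\|\bxi_i(0)\|^2$ and $\rho_i(0)=1$. The closed loop is considered on the domain where $\|\bxi_i\|<r_i$ and $\rho_i>\beta_i$ for all $i$.

Define $\be_i=\bx_i-\bs$, $\tg_i=\bg_i-\hg_i$ and
\[
\bw_i=\bff(t,\bx_i)-\bff(t,\bs)+\bh_i(t,\bx).
\]
Then $\bxi=(\bM\otimes\bI_n)\be$ and
\begin{equation}\label{eq:e}
\dot\be_i=\bw_i+\bG_i\tg_i-\rho_i\bxi_i-k_i\bW_i\bW_i^T\bxi_i.
\end{equation}
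In the variable $\bet_i=\be_i-\bW_i\tg_i$, the regressor and the last term of \eqref{eq:e} cancel:
\[
\dot\bet_i=\bw_i-\rho_i\bxi_i+\bW_i\tg_i=\bw_i+\be_i-\bet_i-\rho_i\bxi_i.
\]
Consider the storage function
\[
V_i=\frac{\|\bet_i\|^2}{2\rho_i}+\frac{\|\tg_i\|^2}{2k_i}.
\]
Since $\dot\rho_i\ge0$,
\[
\dot V_i\le\frac{\bet_i^T(\bw_i+\be_i-\bet_i)}{\rho_i}-(\bet_i+\bW_i\tg_i)^T\bxi_i,
\]
and therefore
\begin{equation}\label{eq:diss}
\dot V_i\le-\be_i^T\bxi_i+\frac{\|\bw_i+\be_i\|^2}{2\rho_i}.
\end{equation}
The right side contains no parameter error, either of node $i$ or of its neighbors. The inequalities \eqref{eq:diss} can thus be added with the weights $p_i$ of Lemma~\ref{lem:M}, which the controller does not need to know.

\subsubsection{Results and discussion}
For $\cP=\R^m$, system $i$ is called \emph{persistently excited} if there exist $T_0,\epsilon_0>0$ such that
\begin{equation}\label{eq:PE}
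\int_t^{t+T_0}\!\bG_i^T(\tau,\bs(\tau))\bG_i(\tau,\bs(\tau))\,d\tau\succeq\epsilon_0\bI\quad\forall t\ge0.
\end{equation}
By Assumption~\ref{as:f}, there is a constant $\ell_0$ with $\|\bw+\be\|\le\ell_0\|\be\|$ for all $t$ and all $\be$ in a fixed neighborhood of zero. It depends only on $\bff$ and $\bh$ near the reference.

\begin{theorem}[Distributed Compensation]\label{th:main}
Let Assumptions \ref{as:graph}--\ref{as:G} hold. For every initial state of the network, and every initialization satisfying \eqref{eq:init}, the closed loop \eqref{eq:net}--\eqref{eq:gain} has a unique solution on $\R_+$, and the following statements hold.
\begin{enumerate}
\item[(i)] The signals $\bx_i,\bu_i,\bW_i,\hg_i$ are bounded, and each $\rho_i$ has a finite limit. Both $r_i-\|\bxi_i\|$ and $\rho_i-\beta_i$ have positive lower bounds.
\item[(ii)] The error $\be$ belongs to $L^2(\R_+)$, and
\begin{gather*}
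\bx_i-\bs\to\bzero,\qquad\bG_i(t,\bs)\tg_i\to\bzero,\\
\bu_i+\bG_i(t,\bs)\bg_i\to\bzero.
\end{gather*}
\item[(iii)] If system $i$ is persistently excited, then $\hg_i\to\bg_i$.
\item[(iv)] If all systems are persistently excited and
\[
\min_i\lim_{t\to\infty}\rho_i(t)>\ell_0^2/(2\mu),
\]
then $\be$ and $\tg$ converge to zero exponentially.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof:} See Appendix~\ref{ap:main}.

By (i), the solution stays uniformly away from the singularities of \eqref{eq:gain}. By (ii), each input converges to the feedforward signal that cancels the mismatch. Neither statement needs excitation. The gain condition in (iv) holds in particular when all initial gains exceed $\ell_0^2/(2\mu)$.

\begin{remark}
Assumption~\ref{as:graph} cannot be weakened within the class of fixed graphs. Suppose that some nodes are unreachable from the pinned nodes, and take $\bff=\bh_i=\bzero$ and $\bg_i=\bzero$. The measurements of those nodes involve only their own states. Under any controller driven by $(\bx_i,\bxi_i)$, their motion is then independent of the constant reference $\bs$, so it cannot converge to every such reference.
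\end{remark}

\begin{remark}
In \cite{MSVJ} the physical coupling may provide all the stabilizing feedback at the unpinned nodes. Here that role is taken by the term $-\rho_i\bxi_i$, which uses a signal that the estimator already receives. Because $\rho_i$ is nondecreasing, its boundedness relies on exact measurements and constant mismatches. We make no claim under persistent noise.
\end{remark}

The same compensator applies to systems of order $q\ge2$,
\[
\by_i^{(q)}=\bff(t,\bx_i)+\bG_i(t,\bx_i)\bg_i+\bh_i(t,\bx)+\bu_i,
\]
with state $\bx_i=(\by_i,\dots,\by_i^{(q-1)})$. The reference satisfies $\by_0^{(q)}=\bff(t,\bs)$, where $\bs=(\by_0,\dots,\by_0^{(q-1)})$. In this case put
\[
\be_i=\Big(\frac{d}{dt}+1\Big)^{q-1}(\by_i-\by_0),\qquad\bxi_i=\sum_jm_{ij}\be_j.
\]
This $\bxi_i$ is a fixed linear function of the relative state measurement \eqref{eq:xi}.

\begin{corollary}\label{cor:order}
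Under Assumptions \ref{as:graph}--\ref{as:G}, the existence statement and parts (i)--(iii) of Theorem~\ref{th:main} hold for these systems.
\end{corollary}
\noindent\textbf{Proof:} See Appendix~\ref{ap:order}.

\subsection{Compensation of Unstructured Mismatch}
\subsubsection{Error development}
Now let the network and the reference be
\begin{equation}\label{eq:free}
\dot\bx_i=\bF_i(\bx_1,\dots,\bx_N)+\bu_i,\qquad\dot\bs=\bff(\bs),
\end{equation}
where all the vector fields are unknown and need not resemble one another. The mismatch of system $i$ is the function
\[
\mathbf{d}_i(\by)=\bF_i(\by,\dots,\by)-\bff(\by).
\]
Since the dimension of $\cP$ plays no role in parts (i) and (ii) of Theorem~\ref{th:main}, we can estimate this function itself. Let $\phi_i(t,\cdot)\in\cH$ and $\hg_i(t,\cdot)\in\cH^n$ start at zero, and set
\begin{subequations}\label{eq:kctrl}
\begin{align}
\bu_i&=-\big(\rho_i+k_i\|\phi_i\|_{\cH}^2\big)\bxi_i-\hg_i(t,\bx_i),\\
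\partial_t\phi_i(t,\by)&=-\phi_i(t,\by)+\kappa(\bx_i(t),\by),\\
\partial_t\hg_i(t,\by)&=k_i\,\phi_i(t,\by)\,\bxi_i(t).
\end{align}
\end{subequations}
The gain $\rho_i$ again obeys \eqref{eq:gain} and \eqref{eq:init}.

\subsubsection{Results and discussion}
\begin{theorem}[Model-Free Compensation]\label{th:kernel}
Let Assumption~\ref{as:graph} hold. Suppose that $\bF_i$ and $\bff$ are locally Lipschitz, that $\bs$ is bounded, and that each $\mathbf{d}_i$ is of class $C^\nu$ for an integer $\nu\ge(n+3)/2$. Then, from every initial state, the closed loop \eqref{eq:free}, \eqref{eq:kctrl}, \eqref{eq:gain} has a unique solution on $\R_+$. It satisfies $\be\in L^2(\R_+)$ and
\[
\bx_i-\bs\to\bzero,\qquad\hg_i(t,\bs(t))-\mathbf{d}_i(\bs(t))\to\bzero.
\]
The states $\bx_i$, the inputs and the gains $\rho_i$ are bounded, and both denominators in \eqref{eq:gain} have positive lower bounds. Moreover, $\|\phi_i\|_{\cH}\le1$, and $\hg_i(t,\cdot)$ is bounded and Lipschitz uniformly in $t$.
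\end{theorem}
\noindent\textbf{Proof:} See Appendix~\ref{ap:kernel}.

Thus one controller, which depends on the network only through $n$ and the initialization \eqref{eq:init}, pins every smooth network \eqref{eq:free} to every bounded solution of every smooth autonomous system. The cost is that each node stores two functions. The next result, in the spirit of the internal model principle \cite{Francis}, shows that a finite-dimensional state does not suffice even for one pinned integrator.

\begin{theorem}[Necessity of Infinite Dimension]\label{th:dim}
Let $\dot\bx=\bu$ in $\R^2$ and $\bxi=\bx-\bs$. Consider any controller
\[
\dot\bze=\mathbf{g}(\bze,\bx,\bxi),\qquad\bu=\mathbf{v}(\bze,\bx,\bxi),\qquad\bze\in\R^d,
\]
with $\mathbf{g}$ and $\mathbf{v}$ locally Lipschitz on an open set $\mathcal{D}\subseteq\R^{d+4}$. There exist a $C^\infty$ vector field $\bff$ and a periodic solution $\bs$ of $\dot\bs=\bff(\bs)$ for which no closed-loop solution on $\R_+$ both keeps $(\bze,\bx,\bxi)$ in a compact subset of $\mathcal{D}$ and satisfies $\bxi\to\bzero$.
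\end{theorem}
\noindent\textbf{Proof:} See Appendix~\ref{ap:dim}.

Constants chosen at the initial time, such as $r_i$, can be included in $\bze$, so the theorem covers them as well.

\subsection{Failure of the Gradient Estimator}
The distributed compensator of \cite{MSVJ} is
\begin{equation}\label{eq:old}
\begin{aligned}
\bu_i&=-\sum_jb_{ij}\bH\bx_j-z_i\bH(\bx_i-\bs)-\bG(\bx_i)\hg_i,\\
\dot{\hg}_i&=k_i\bG^T(\bx_i)\bxi_i.
\end{aligned}
\end{equation}
Here $\bB=[b_{ij}]$ is a Laplacian, possibly zero, and $\bZ=\diag(z_i)$. (The gain $z_i$ is also written $g_i$ there.) The hypotheses of \cite[Theorem 3]{MSVJ} are as follows. The graphs of $\bL$ and $\bC$ are connected and undirected, and $\bZ,\bZ'$ are nonnegative and nonzero. For some $\bF\succeq\bzero$, the QUAD inequality
\[
(\by-\by')^T(\bff(\by)-\bff(\by'))\le(\by-\by')^T\bF(\by-\by')
\]
holds. Finally, $\bF-\mu_i\bH^{(s)}\prec\bzero$ for every eigenvalue $\mu_i$ of $\bL+\bB+\bZ$.

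\begin{theorem}\label{th:fail}
(a) There is a network of two scalar systems that satisfies these hypotheses and Assumptions \ref{as:graph}--\ref{as:G}, and for which \eqref{eq:old} fails. More precisely, for all $k_1,k_2>0$, the error converges to a nonzero vector from a nonempty open set of initial values of $(\bx,\hg)$.

(b) Let $\bM$ have a nonreal eigenvalue. Take $n=2$, $m=1$, $\bff=\bzero$, $\bs=\bzero$, $\bL=\bzero$, $\bH=\bI$, $\bB=c\bC$ and $\bZ=c\bZ'$. There is a linear regressor $\bG$ such that, for every $c>0$ and all $k_i>0$, the closed loop under \eqref{eq:old} has a nonconstant periodic solution.
\end{theorem}
\noindent\textbf{Proof:} See Appendix~\ref{ap:fail}.

\begin{remark}
The proof in \cite{MSVJ} uses the assertion that a product of two symmetric positive definite matrices is positive definite. Such a product has positive eigenvalues, but its quadratic form need not be positive, and the example in (a) exploits this. Part (b) applies, for instance, to a directed three-cycle with one pinned node and unit weights. Its characteristic polynomial, $(\lambda-2)(\lambda-1)^2+1$, has two nonreal roots.
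\end{remark}

\section{Example}
We return to the Lorenz network of \cite{MSVJ}, and treat it analytically. Here
\[
\bff(\bx)=\begin{bmatrix}a(x_2-x_1)\\bx_1-x_2-x_1x_3\\x_1x_2-cx_3\end{bmatrix},
\]
with $(a,b,c)=(10,28,8/3)$, and $\bG(\bx)=\diag(x_2-x_1,\,x_1,\,-x_3)$. In \cite{MSVJ}, fifty systems are coupled all-to-all, communicate over an undirected path, and are pinned at five nodes.

Every forward solution of the Lorenz system is bounded. Theorem~\ref{th:main} therefore synchronizes the network to any such solution, including a chaotic one, with a one-way path pinned only at its first node. This holds for every $N$, every $\bL$ and $\bH$, and mismatches of any size. The method of \cite{Imran} does not cover this regressor, since $(x_2-x_1,0,0)$ is not a gradient.

Parameter convergence is asserted in \cite{MSVJ} when $\bG(\bs(t))$ is nonsingular for all large $t$. This condition fails at each extremum of $s_1$, where $s_2=s_1$. In contrast, \eqref{eq:PE} holds on every nonconstant periodic orbit. To see this, it suffices to check that none of $s_2-s_1$, $s_1$, $s_3$ vanishes identically. If one of the first two does, then $s_1=s_2$ is constant, and the periodic solution of $\dot s_3=s_1^2-cs_3$ is constant too. If $s_3\equiv0$, then $s_1s_2\equiv0$. Hence $\frac{d}{dt}s_1^2=-2as_1^2$, and periodicity gives $s_1\equiv0$. So all $3N$ parameters are identified on any nonconstant periodic orbit.

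Finally, since $n=3$, Theorem~\ref{th:kernel} gives exact synchronization even if the fifty oscillators are replaced by arbitrary unknown $C^3$ systems with unknown $C^3$ coupling.

\section{Conclusion}
A filtered regressor and a nondecreasing barrier gain pin a fully actuated, locally Lipschitz network with constant mismatches to a bounded reference, with zero limiting error and bounded gains. The only graph condition is that the fixed communication graph be rooted, and this condition is necessary. For sufficiently smooth autonomous networks, the parametric model can be dropped at the cost of an infinite-dimensional controller. Switching graphs and noisy measurements are not covered by our analysis.

\appendices
\section{Proof of Theorem~\ref{th:main}}\label{ap:main}
On its open domain, the closed-loop vector field is continuous and locally Lipschitz in the state, which lies in a Banach space. There is thus a unique maximal solution on an interval $[0,T)$. In Steps 1--4, ``bounded'' means bounded on $[0,T)$.

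\emph{Step 1: a priori facts.}
Since $\|\bxi_i\|<r_i$ and $\bM$ is invertible, $\be$ is bounded. Assumptions \ref{as:f} and \ref{as:G}, together with \eqref{eq:W}, give the following.
\begin{enumerate}
\item[(F1)] The signals $\bx$, $\bw$, $\bG_i$ and $\bW_i$ are bounded.
\item[(F2)] There exist $\ell>0$ and $\ell'\ge0$ such that, for $t<T$,
\[
\int_0^t\|\bw+\be\|^2\le\ell^2\int_0^t\|\be\|^2+\ell'.
\]
\item[(F3)] If $T=\infty$ and $\be\to\bzero$, then $\bx_i-\bs\to\bzero$ and $\bw\to\bzero$.
\end{enumerate}
In fact $\|\bw+\be\|\le\ell\|\be\|$ pointwise. We keep the weaker form (F2) for use in Appendix~\ref{ap:order}.

\emph{Step 2: $\be\in L^2[0,T)$ and $\tg$ is bounded.}
Let $\cU$ be the set, possibly empty, of nodes whose gain $\rho_i$ is unbounded. For $i\notin\cU$, the inequality $\dot\rho_i\ge\|\bxi_i\|^2$ gives $\bxi_i\in L^2[0,T)$. Because the gains are nondecreasing, there is $t_1<T$ such that $\rho_i\ge2\ell^2/\mu$ on $[t_1,T)$ for all $i\in\cU$.

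Lemma~\ref{lem:M} gives $\sum_{i=1}^Np_i\be_i^T\bxi_i\ge\mu\|\be\|^2$. By Young's inequality,
\begin{align*}
\sum_{i\in\cU}p_i\be_i^T\bxi_i&\ge\mu\|\be\|^2-\sum_{i\notin\cU}\|\be_i\|\|\bxi_i\|\\
&\ge\frac{3\mu}4\|\be\|^2-\frac1\mu\sum_{i\notin\cU}\|\bxi_i\|^2.
\end{align*}
Put $V_\cU=\sum_{i\in\cU}p_iV_i\ge0$. On $[t_1,T)$, \eqref{eq:diss} yields
\[
\dot V_\cU\le-\frac{3\mu}4\|\be\|^2+\frac1\mu\sum_{i\notin\cU}\|\bxi_i\|^2+\frac{\mu}{4\ell^2}\|\bw+\be\|^2.
\]
Integrating and using (F2), we obtain
\begin{align*}
\frac\mu2\int_{t_1}^t\|\be\|^2\le{}&V_\cU(t_1)+\frac1\mu\sum_{i\notin\cU}\int_0^T\|\bxi_i\|^2\\
&+\frac\mu4\int_0^{t_1}\|\be\|^2+\frac{\mu\ell'}{4\ell^2}.
\end{align*}
The right side is finite and does not depend on $t$. Hence $\be$, $\bxi$ and $\bw+\be$ belong to $L^2[0,T)$. Since $\rho_i\ge\rho_i(0)>0$, the right side of \eqref{eq:diss} is integrable for \emph{every} $i$. All the $V_i$, and therefore all the $\tg_i$, are bounded.

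By \eqref{eq:e} and (F1), there is now a constant $D$ such that
\begin{equation}\label{eq:xidot}
\Big\|\dot\bxi_i+\sum_jm_{ij}\rho_j\bxi_j\Big\|\le D\quad\text{on }[0,T).
\end{equation}

\emph{Step 3: the barriers and the gains are bounded.}
Put
\[
K=1+\max_i\Big(\rho_i(0)+2\int_0^T\|\bxi_i\|^2\Big)<\infty.
\]
We claim that
\begin{equation}\label{eq:track}
\rho_i(t)\le K+\max_{0\le\tau\le t}\beta_i(\tau).
\end{equation}
Let $t_0$ be the last time in $[0,t]$ at which $\rho_i\le\beta_i+1$, or $t_0=0$ if there is none. Then $\rho_i(t_0)\le\beta_i(t_0)+1+\rho_i(0)$. On $(t_0,t]$ we have $\dot\rho_i\le2\|\bxi_i\|^2$, and \eqref{eq:track} follows.

Define $\Lambda(t)=\max_jr_j\beta_j(t)/\alpha_j$, with $\alpha_j$ as in Lemma~\ref{lem:M}. Suppose that $\Lambda$ reaches a level $\lambda>\Lambda(0)$. Let $t^*>0$ be the first time it does so, and let $i$ attain the maximum at $t^*$. Then $\bxi_i(t^*)\ne\bzero$. Since $\beta_i$ is a strictly increasing function of $\|\bxi_i\|$, we have $\frac{d}{dt}\|\bxi_i\|\ge0$ at $t^*$. At that time, \eqref{eq:track} gives
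\[
\rho_j\|\bxi_j\|\le\alpha_j\lambda+Kr_j\quad\text{for all }j.
\]
For the node $i$, the inequality $\rho_i>\beta_i$ gives
\[
\rho_i\|\bxi_i\|\ge\beta_i\|\bxi_i\|=r_i\beta_i-\frac{\|\bxi_i\|^2}{r_i+\|\bxi_i\|}\ge\alpha_i\lambda-r_i.
\]
We insert these bounds in \eqref{eq:xidot}. Using $m_{ii}>0$, $m_{ij}\le0$ for $j\ne i$, $\bM\boldsymbol{\alpha}=\bone$ and $K\ge1$, we get
\begin{align*}
0\le\frac{d}{dt}\|\bxi_i\|&\le-m_{ii}\rho_i\|\bxi_i\|+\sum_{j\ne i}|m_{ij}|\rho_j\|\bxi_j\|+D\\
&\le-\lambda+K\sum_j|m_{ij}|r_j+D.
\end{align*}
This bounds $\lambda$. Hence every $\beta_i$ is bounded, and by \eqref{eq:track} so is every $\rho_i$. Also, $r_i^2-\|\bxi_i\|^2=r_i^2/(1+\beta_i)$ has a positive lower bound.

\emph{Step 4: global existence.}
By Step 3 and \eqref{eq:xidot}, $\dot\bxi$ is bounded, so $|\dot\beta_i|\le D'$ for some $D'>0$. Put $\delta_i=\rho_i-\beta_i>0$. Whenever $\delta_i\le\rho_i(0)/2$, we have $\beta_i\ge\rho_i(0)/2$, and hence
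\[
\|\bxi_i\|^2=\frac{r_i^2\beta_i}{1+\beta_i}\ge a_i:=\frac{r_i^2\rho_i(0)}{2+\rho_i(0)}>0.
\]
At such times $\dot\delta_i\ge a_i/\delta_i-D'$, which is positive if $\delta_i<a_i/D'$. Consequently,
\[
\delta_i(t)\ge\min\{\delta_i(0),\ \rho_i(0)/2,\ a_i/D'\}>0.
\]
All closed-loop states now have bounded derivatives. If $T$ were finite, the solution would have a limit at $T$ inside the domain and could be continued. Thus $T=\infty$, and (i) follows.

\emph{Step 5: proof of (ii) and (iii).}
The error $\be$ is Lipschitz and square integrable, so $\be\to\bzero$ by Lemma~\ref{lem:barb}(a). By (F3), $\bx_i-\bs\to\bzero$ and $\bw\to\bzero$. Then \eqref{eq:e} gives $\dot\be_i-\bG_i\tg_i\to\bzero$. The function $t\mapsto\bG_i(t,\bx_i(t))\tg_i(t)$ is Lipschitz, by Assumption~\ref{as:G} and the boundedness of $\dot\bx_i$, $\tg_i$ and $\dot{\tg}_i$. Lemma~\ref{lem:barb}(b) shows that it tends to zero. Since $\|\bG_i(t,\bx_i)-\bG_i(t,\bs)\|\to0$, the remaining limits in (ii) follow from \eqref{eq:u}.

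By \eqref{eq:est}, $\dot{\tg}_i\to\bzero$. Together with (ii), this gives
\[
\sup_{\tau\in[t,t+T_0]}\|\bG_i(\tau,\bs(\tau))\tg_i(t)\|\to0.
\]
Under \eqref{eq:PE}, it follows that $\epsilon_0\|\tg_i(t)\|^2\to0$, which is (iii).

\emph{Step 6: proof of (iv).}
We may use the same $T_0$ and $\epsilon_0$ for all nodes. Below, $c$ denotes positive constants that may depend on the solution, but not on $t$, $\tau$ or $\sigma$. Let $V=\sum_ip_iV_i$. Since $\be\to\bzero$, the gain condition and \eqref{eq:diss} give $\epsilon>0$ such that
\begin{equation}\label{eq:decay}
\dot V\le-\epsilon\|\be\|^2\quad\text{for all large }t.
\end{equation}

Fix such a $t$ and a node $i$. Put $T_1=T_0+1$, $\bth=\tg_i(t)$ and
\[
E^2=\int_t^{t+T_1}\|\be\|^2,\qquad\by(\tau)=\bG_i(\tau,\bs(\tau))\bth.
\]
For $\tau\in[t,t+T_1]$, \eqref{eq:est} gives $\|\tg_i(\tau)-\bth\|\le cE$. Then \eqref{eq:e} and the Lipschitz bounds give
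\[
\|\dot\be_i(\tau)-\by(\tau)\|\le c(\|\be(\tau)\|+E).
\]
Since $\dot\bs$ is bounded, $\by$ is Lipschitz with constant $c\|\bth\|$. Integrate over $[\tau,\tau+\sigma]$, where $\tau\in[t,t+T_0]$ and $0<\sigma\le1$, to obtain
\[
\|\by(\tau)\|\le\frac{\|\be_i(\tau+\sigma)\|+\|\be_i(\tau)\|+cE}{\sigma}+c\sigma\|\bth\|.
\]
Taking the $L^2[t,t+T_0]$ norm and using \eqref{eq:PE} yields
\[
\sqrt{\epsilon_0}\,\|\bth\|\le cE/\sigma+c\sigma\|\bth\|.
\]
A small fixed $\sigma$ now gives $\|\bth\|\le cE$.

It follows that $V(\tau)\le c(\|\be(\tau)\|^2+E^2)$ on $[t,t+T_1]$. By \eqref{eq:decay},
\begin{align*}
V(t+T_1)&\le\frac1{T_1}\int_t^{t+T_1}V\le cE^2\\
&\le\frac c\epsilon\big(V(t)-V(t+T_1)\big).
\end{align*}
Thus $V$ contracts by a fixed factor over each interval of length $T_1$. Since $\rho_i$ and $\bW_i$ are bounded, $\|\be\|^2+\|\tg\|^2\le cV$, and (iv) follows.\hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:order}}\label{ap:order}
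Equation \eqref{eq:e} remains valid once a fixed linear function of $\bx_i-\bs$ is added to $\bw_i$. Hence \eqref{eq:diss} is unchanged.

By the definition of $\be_i$, the vector $\bx_i-\bs$ is the output of a linear system driven by $\be_i$, with direct feedthrough and with all poles at $-1$. Boundedness of $\be$ therefore implies boundedness of $\bx$, and $\be\to\bzero$ implies $\bx_i-\bs\to\bzero$. For a constant $c$ that depends on the initial state, we also have
\[
\int_0^t\|\bx-\bone\otimes\bs\|^2\le c\Big(1+\int_0^t\|\be\|^2\Big).
\]
On bounded sets, $\|\bw+\be\|$ is at most a constant times $\|\bx-\bone\otimes\bs\|$. So (F1)--(F3) hold, and Steps 2--5 of Appendix~\ref{ap:main} apply without change.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:kernel}}\label{ap:kernel}
Take $\cP=\cH^n$, and let $\bG(\by)\bg=\bg(\by)$ be evaluation at $\by$. By the reproducing property, $\|\bG(\by)\|=1$. With $\varrho=\|\by-\by'\|$, we also have
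\begin{align*}
\|\bG(\by)-\bG(\by')\|^2&=2-2(1+\varrho)e^{-\varrho}\\
&=2\int_0^\varrho\tau e^{-\tau}\,d\tau\le\varrho^2.
\end{align*}
Let $\chi$ be a smooth, compactly supported function that equals one on the bounded set $\{\bs(t):t\ge0\}$. Put $\bg_i=\chi\mathbf{d}_i$. This function is $C^\nu$ with compact support, so $\bg_i\in\cH^n$ by Lemma~\ref{lem:kernel}. Thus Assumption~\ref{as:G} holds.

Define
\[
\bh_i(\bx)=\bF_i(\bx)-\bff(\bx_i)-\bg_i(\bx_i).
\]
This map is locally Lipschitz and vanishes at $\bone\otimes\bs(t)$. Hence \eqref{eq:free} has the form \eqref{eq:net}, and Assumption~\ref{as:f} holds. The functions $\chi$ and $\bh_i$ are used only in the proof.

The solution of \eqref{eq:W} with $\bW_i(0)=\bzero$ acts on each component of $\bg\in\cH^n$ as the inner product with
\[
\phi_i(t,\cdot)=\int_0^te^{-(t-\tau)}\kappa(\bx_i(\tau),\cdot)\,d\tau.
\]
Therefore $\|\phi_i\|_\cH\le1$, $\bW_i^T\bxi_i=\phi_i\bxi_i$ and $\bW_i\bW_i^T=\|\phi_i\|_\cH^2\bI_n$. The compensator \eqref{eq:ctrl} is then exactly \eqref{eq:kctrl}, and parts (i) and (ii) of Theorem~\ref{th:main} apply. Finally, the bounds on $\bG$ show that both the supremum and the Lipschitz constant of $\hg_i(t,\cdot)$ are at most its norm in $\cH^n$, which is bounded in $t$.\hfill$\blacksquare$

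\section{Proof of Theorem~\ref{th:dim}}\label{ap:dim}
Choose an integer $J$ with $2J>d+2$ and distinct times $t_1,\dots,t_J\in(0,1)$. Let $\psi_j$ be smooth $1$-periodic functions with $\psi_j(t_j)=1$ and $\psi_j(t_l)=0$ for $l\ne j$. For $\mathbf{a}=(\mathbf{a}_1,\dots,\mathbf{a}_J)\in\R^{2J}$, put
\[
\bs_{\mathbf{a}}(t)=(\cos2\pi t,\ \sin2\pi t)+\sum_j\psi_j(t)\mathbf{a}_j.
\]
For $\mathbf{a}$ in a small open ball, this is an embedded closed curve with nonzero velocity. Its velocity extends to a smooth vector field on $\R^2$, of which $\bs_{\mathbf{a}}$ is a periodic solution.

Suppose that the theorem fails. For each such $\mathbf{a}$, there is then a solution that stays in a compact subset of $\mathcal{D}$ and has $\bxi\to\bzero$. Its integer time shifts are uniformly bounded and uniformly Lipschitz on $[0,1]$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly. The limit solves
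\begin{equation}\label{eq:zero}
\dot\bze=\mathbf{g}(\bze,\bx,\bzero),\qquad\dot\bx=\mathbf{v}(\bze,\bx,\bzero)
\end{equation}
on $[0,1]$, and its $\bx$-component is $\bs_{\mathbf{a}}$.

The initial values for which \eqref{eq:zero} has a solution on $[0,1]$ form an open subset of $\R^{d+2}$. The map from this set to $(\bx(t_1),\dots,\bx(t_J))\in\R^{2J}$ is locally Lipschitz. Since $2J>d+2$, its image has Lebesgue measure zero. But the image contains a translate of the ball of vectors $\mathbf{a}$, a contradiction.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:fail}}\label{ap:fail}
(a) Take $f(x)=x$, $G(x)=2-x$, $F=H=1$, $s\equiv0$, $\bB=\bzero$ and
\[
\bL=\begin{bmatrix}2&-2\\-2&2\end{bmatrix},\quad\bC=2\bL,\quad\bZ=\bZ'=\diag(0,4).
\]
The eigenvalues of $\bL+\bZ$ are $4\pm2\sqrt2>1$, so all the hypotheses hold. The closed loop is
\begin{align*}
\dot x_1&=-x_1+2x_2+(2-x_1)\tilde\gamma_1,\\
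\dot x_2&=2x_1-5x_2+(2-x_2)\tilde\gamma_2,\\
\dot{\tilde\gamma}_1&=-4k_1(2-x_1)(x_1-x_2),\\
\dot{\tilde\gamma}_2&=-4k_2(2-x_2)(2x_2-x_1).
\end{align*}
Every point with $(x_1,x_2,\tilde\gamma_2)=(2,1,1)$ is an equilibrium. Put $\by=(x_1-2,\,x_2-1,\,\tilde\gamma_2-1)$. Near $\by=\bzero$ and $\tilde\gamma_1=1$,
\[
\dot\by=\mathbf{J}\by+O\big(\|\by\|^2+|\tilde\gamma_1-1|\,\|\by\|\big),\quad\dot{\tilde\gamma}_1=O(\|\by\|),
\]
where
\[
\mathbf{J}=\begin{bmatrix}-2&2&0\\2&-6&1\\4k_2&-8k_2&0\end{bmatrix}.
\]
The characteristic polynomial of $\mathbf{J}$ is $\lambda^3+8\lambda^2+8(1+k_2)\lambda+8k_2$, which is Hurwitz for every $k_2>0$.

A quadratic Lyapunov function for $\mathbf{J}$ shows that $\by$ decays exponentially as long as $(\by,\tilde\gamma_1-1)$ stays in a small fixed ball. During that time, $\tilde\gamma_1$ changes by $O(\|\by(0)\|)$. Solutions that start close enough to the center therefore never leave the ball. For all of them, $(x_1,x_2)\to(2,1)$, although $s=0$.

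(b) Identify $\R^2$ with $\mathbb{C}$, and let $\mathrm{j}$ be the imaginary unit. Let $\bM\mathbf{z}=\lambda\mathbf{z}$ with $\mathbf{z}\ne\bzero$ and $\operatorname{Im}\lambda\ne0$, and define $\bG(x)=\mathrm{j}\lambda x$. Put $\theta=-c\operatorname{Re}\lambda/\operatorname{Im}\lambda$. Then $(\mathrm{j}\theta-c)\lambda=\mathrm{j}\omega$ for a real $\omega\ne0$.

Consider $\bx(t)=e^{\mathrm{j}\omega t}\mathbf{z}$ and $\tilde\gamma_i\equiv\theta$. Along this curve $\xi_i=\lambda x_i$, which is orthogonal to $\bG(x_i)=\mathrm{j}\lambda x_i$ in $\R^2$. The estimator equation in \eqref{eq:old} is therefore satisfied. The state equation is satisfied too, because
\[
-c\,\xi_i+\bG(x_i)\theta=(\mathrm{j}\theta-c)\lambda x_i=\mathrm{j}\omega x_i=\dot x_i.
\]
This is the required periodic solution.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Pecora} L. M. Pecora and T. L. Carroll, ``Master stability functions for synchronized coupled systems,'' \emph{Phys. Rev. Lett.}, vol. 80, 1998.
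\bibitem{Chen} T. Chen, X. Liu, and W. Lu, ``Pinning complex networks by a single controller,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 54, 2007.
\bibitem{DeLellis} P. DeLellis, M. di Bernardo, and D. Liuzza, ``Convergence and synchronization in heterogeneous networks of smooth and piecewise smooth systems,'' arXiv:1404.1835.
\bibitem{MSVJ} S. Manaffam, A. Seyedi, A. Vosoughi, and T. Javidi, ``Synchronization in networked systems with parameter mismatch: Adaptive decentralized and distributed controls,'' arXiv:1607.06778.
\bibitem{Burbano} D. A. Burbano Lombana and M. di Bernardo, ``Multiplex PI-control for consensus in networks of heterogeneous linear agents,'' arXiv:1506.00880.
\bibitem{YuXia} H. Yu and X. Xia, ``Adaptive consensus of multi-agents in networks with jointly connected topologies,'' \emph{Automatica}, vol. 48, 2012.
\bibitem{Li} Z. Li, G. Wen, Z. Duan, and W. Ren, ``Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol. 60, 2015.
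\bibitem{Das} A. Das and F. L. Lewis, ``Distributed adaptive control for synchronization of unknown nonlinear networked systems,'' \emph{Automatica}, vol. 46, 2010.
\bibitem{ZhangLewis} H. Zhang and F. L. Lewis, ``Adaptive cooperative tracking control of higher-order nonlinear systems with unknown dynamics,'' \emph{Automatica}, vol. 48, 2012.
\bibitem{Imran} I. H. Imran, Z. Chen, L. Zhu, and M. Fu, ``A distributed adaptive scheme for multi-agent systems,'' arXiv:1904.11137.
\bibitem{Mei} J. Mei, W. Ren, and Y. Song, ``A unified framework for adaptive leaderless consensus of uncertain multiagent systems under directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021.
\bibitem{GWang} G. Wang, C. Wang, Z. Ding, and Y. Ji, ``Distributed consensus of nonlinear multi-agent systems with mismatched uncertainties and unknown high-frequency gains,'' arXiv:2006.00762.
\bibitem{WWang14} W. Wang, J. Huang, C. Wen, and H. Fan, ``Distributed adaptive control for consensus tracking with application to formation control of nonholonomic mobile robots,'' \emph{Automatica}, vol. 50, 2014.
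\bibitem{SWang20} S. Wang, H. Zhang, and Z. Chen, ``Adaptive cooperative tracking and parameter estimation of an uncertain leader over general directed graphs,'' arXiv:2003.10622.
\bibitem{SWang22} S. Wang, X. Meng, H. Zhang, and F. L. Lewis, ``Learning nonlinear dynamics in synchronization of knowledge-based leader-following networks,'' arXiv:2112.14676.
\bibitem{Coraggio} M. Coraggio, P. DeLellis, and M. di Bernardo, ``Distributed discontinuous coupling for convergence in networks of heterogeneous nonlinear systems,'' arXiv:2003.10348.
\bibitem{WWang17} W. Wang, C. Wen, and J. Huang, ``Distributed adaptive asymptotically consensus tracking control of nonlinear multi-agent systems with unknown parameters and uncertain disturbances,'' \emph{Automatica}, vol. 77, 2017.
\bibitem{Bechlioulis} C. P. Bechlioulis and G. A. Rovithakis, ``Decentralized robust synchronization of unknown high order nonlinear multi-agent systems with prescribed transient and steady state performance,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
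\bibitem{LeeTrennShim} J. G. Lee, S. Trenn, and H. Shim, ``Synchronization with prescribed transient behavior: Heterogeneous multi-agent systems under funnel coupling,'' \emph{Automatica}, vol. 141, 2022.
\bibitem{Marino} R. Marino and P. Tomei, ``Global adaptive observers for nonlinear systems via filtered transformations,'' \emph{IEEE Trans. Autom. Control}, vol. 37, 1992.
\bibitem{QZhang} Q. Zhang, ``Adaptive observer for multiple-input-multiple-output (MIMO) linear time-varying systems,'' \emph{IEEE Trans. Autom. Control}, vol. 47, 2002.
\bibitem{Ilchmann} A. Ilchmann, E. P. Ryan, and C. J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 7, 2002.
\bibitem{Stoorvogel} A. A. Stoorvogel, A. Saberi, and D. Nojavanzadeh, ``Scale-free $\delta$-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances,'' arXiv:2602.10523.
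\bibitem{Boffi} N. M. Boffi, S. Tu, and J.-J. Slotine, ``Nonparametric adaptive control and prediction: Theory and randomized algorithms,'' arXiv:2106.03589.
\bibitem{Berman} A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\bibitem{Khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\bibitem{Wendland} H. Wendland, \emph{Scattered Data Approximation}. Cambridge Univ. Press, 2005.
\bibitem{Francis} B. A. Francis and W. M. Wonham, ``The internal model principle of control theory,'' \emph{Automatica}, vol. 12, 1976.
\end{thebibliography}
\end{document}
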